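# Is Equidistant Sampling Still Age-Optimal When Sources Share the Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Ulukus showed that a single rate-constrained sampler, whose packets are retransmitted freely over an erasure channel, minimizes the age of information by sampling equidistantly and ignoring the feedback. We determine how far this extends to $N$ identical sources that share one transmitter and one i.i.d. erasure channel with a fixed success probability $q\in(0,1)$. Each source has a sampling budget $f_{\max}$, and the load is $\rho=Nf_{\max}/q$. We study the additive excess of the age over the standard lower bound, which grows linearly in $N$. Samplers that use the feedback have bounded excess. For every fixed $\rho\ge1$, the best equidistant policy with periods at least $\lfloor1/f_{\max}\rfloor$ has excess $\Theta(\sqrt N)$, and arbitrary randomized periods still give $\Omega(N^{1/4})$. At $\rho=1$, every feedback-free sampling policy has excess $\Omega(\sqrt N)$. For every fixed $\rho>1$, however, we construct feedback-free, non-equidistant samplers whose excess is bounded in $N$. For large $N$, their excess is $O(1+1/(\rho-1))$, and this order is optimal as $\rho\downarrow1$. The transmitter uses the feedback throughout.

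## I. Introduction

We consider a monitor that tracks $N$ sources through a common transmitter. Every source has its own sampler, which must respect a sampling rate constraint. The transmitter sends one stored packet per slot over an erasure channel and learns whether it arrived. We measure freshness by the age of information [2], averaged over the sources.

For $N=1$, this is the model of Banerjee and Ulukus [1]. They found that a randomization between at most two equidistant sampling policies is optimal. In particular, the sampling instants can be fixed in advance, and the sampler has no use for the feedback. The same authors later added a transmission constraint, with instantaneous [3] and delayed [4] feedback. If every source has its own channel, the result of [1] applies to each source separately. We ask what remains of it when the channel is shared.

In the literature, multi-source scheduling has been studied with packets that are available at regular frame boundaries [5], with random arrivals [6], and with a sampler that reacts to deliveries [7]. The work closest to ours is that of Talak, Karaman and Modiano [8]. They optimize the rates of Bernoulli and periodic packet generation, and show that rate control and scheduling nearly separate. Their guarantee concerns FIFO buffers and stationary randomized schedulers, and it does not compare periodic generation with other sampling patterns. In [9], [10], the scheduler itself works without feedback or with imperfect feedback. Here, the scheduler has perfect feedback, and the question is whether the samplers need it.

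One intuition is that samplers without feedback can do nothing better than space their samples evenly. Another is that feedback is indispensable. The number of successes in one round of $N/q$ slots fluctuates by order $\sqrt N$, and a schedule fixed in advance seems unable to follow this fluctuation.

We find that both intuitions fail once the total sampling budget exceeds the channel capacity by any fixed fraction. Let $\rho$ be the ratio of the budget to the capacity. The table shows the optimal excess over the standard lower bound, for fixed $q\in(0,1)$ and fixed $\rho$, as $N\to\infty$.

| Samplers | $\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|
| With feedback | $O(1)$ | $O(1)$ | $O(1)$ |
| Without feedback, any pattern | $\Theta\big(\frac1{1-\rho}\big)^*$ | $\Theta(\sqrt N)$ | $\Theta\big(\frac1{\rho-1}\big)^*$ |
| Equidistant, periods $\ge\lfloor1/f_{\max}\rfloor$ | $\Theta\big(\frac1{1-\rho}\big)^*$ | $\Theta(\sqrt N)$ | $\Theta(\sqrt N)$ |

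The starred entries are bounded in $N$ for every $\rho\neq1$. The displayed order holds for $|\rho-1|\le(1-q)/6$, with constants depending only on $q$.

Thus, near capacity, equidistant sampling is order-optimal among feedback-free policies exactly when $\rho\le1$. For $\rho>1$, our samplers spend the spare budget on alternative sampling instants at many time scales. The transmitter chooses among these instants so that the packets it serves follow the channel.

The construction borrows three ideas. It uses a causal variant of the Lévy–Ciesielski expansion in hat functions [11]. It serves the freshest packet first, as in [12]. It also makes only a small part of the system flexible, in the spirit of [13]. To the best of our knowledge, the resulting policy and the separations in the table are new.

Note that all three classes have the same leading term, so our results concern the additive gap. We have not optimized the constants, and the construction requires large $N$. If the periods may be randomized arbitrarily, subject only to the average constraint, we prove a lower bound of order $N^{1/4}$ for fixed $\rho\ge1$. We do not know whether this last exponent is tight.

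## II. System Model

Time is slotted. The channel states $\chi(1),\chi(2),\ldots$ are i.i.d. Bernoulli with mean $q\in(0,1)$, and slot $t$ is *on* if $\chi(t)=1$. At the start of slot $t$, sampler $i$ chooses $a_i(t)\in\{0,1\}$, where $1$ means that it takes a sample. The transmitter then sends one stored packet, which is delivered if the slot is on.

The transmitter learns $\chi(t)$ at the end of the slot. It can always resend an old packet, so it learns every channel state. Our policies store only the latest sample of each source. Our lower bounds allow the transmitter to store all samples.

Let $U_i(t)$ be the sampling slot of the freshest packet of source $i$ delivered before slot $t$, with $U_i(1)=0$. The age of source $i$ is $v_i(t)=t-U_i(t)$. A causal policy $\pi$ is *feasible* if

$$\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E[a_i(t)]\le f_{\max}\quad\text{for every } i,\tag{1}$$

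where $0<f_{\max}\le1$. We use $\limsup$ in place of the $\liminf$ of [1], since otherwise the sources could take turns obeying their constraints. The average age is

$$\Delta^\pi=\limsup_{H\to\infty}\frac1{NH}\sum_{i=1}^N\sum_{t=1}^H\mathbb E[v_i(t)].$$

We define the load, the ideal period and the maximum delivery rate by

$$\rho=\frac{Nf_{\max}}q,\qquad T=\max\Big\{\frac Nq,\frac1{f_{\max}}\Big\},\qquad\mu=\frac NT=q\min\{1,\rho\}.$$

The *excess age* of $\pi$ is $\mathcal E^\pi=\Delta^\pi-(T+1)/2$.

We consider three classes of policies. In each of them, the transmitter may use the feedback in any causal way.

- A policy is *oblivious* if the whole array $(a_i(t))$ is drawn in advance, independently of the channel.
- An oblivious policy is *periodic* if sampler $i$ samples in slots $\phi_i,\phi_i+p_i,\phi_i+2p_i,\ldots$. The periods and phases may have any joint distribution.
- A periodic policy is *equidistant* if always $p_i\ge\lfloor1/f_{\max}\rfloor$. This class contains every feasible deterministic choice of periods, as well as the randomization used in [1].

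We denote the infimum of $\mathcal E^\pi$ over all feasible policies by $\mathcal E_{\rm fb}$. The infima over the feasible policies of the three classes are $\mathcal E_{\rm ob}\le\mathcal E_{\rm per}\le\mathcal E_{\rm eq}$. Throughout, $c$ and $C$ denote positive constants that depend only on $q$.

## III. Lower Bounds

We begin with a form of the usual sawtooth decomposition of the age [2]. A delivery is *useful* if it increases $U_i$.

**Lemma 1.** *Fix a source and a horizon $H$. Let $0=s_0<s_1<\dots<s_K\le s_{K+1}=H$ and $X_k=s_k-s_{k-1}$. Suppose that, for $1\le k\le K$, a packet sampled in slot $s_k$ or later is delivered by slot $s_k+D_k$. Then*

$$\sum_{t=1}^H\Big(v(t)-\frac{T+1}2\Big)\le\frac{T^2}2\Big(\frac HT-K-1\Big)+\frac12\sum_{k=1}^{K+1}(X_k-T)^2+\sum_{k=1}^KX_kD_k.\tag{2}$$

*Equality holds if $s_k$ and $s_k+D_k$ are the sampling and delivery slots of the useful deliveries in slots $1,\ldots,H$.*

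The three terms in (2) charge for missing deliveries, uneven spacing and waiting. Next, we compare them on a common scale.

Fix $0<\kappa\le T/2$. Call a useful delivery *regular* if $|X_k-T|<\kappa$, and *irregular* otherwise. Over all sources and slots $1,\ldots,H$, let $K$ be the number of useful deliveries and $I$ the number of irregular ones. Let $Q_t$ be the number of regular ones with $s_k<t\le s_k+D_k$. Define

$$\gamma=\mu-\frac{\mathbb E K}H,\qquad\iota=\frac{\mathbb E I}H,\qquad\bar Q=\frac1H\sum_t\mathbb EQ_t.$$

**Lemma 2.** *Every feasible policy has $\mathcal E^\pi\ge0$. As $H\to\infty$, we have $\gamma\ge-o(1)$ and, for every integer $1\le w\le\kappa^2/T$,*

$$w\gamma+w\iota+\bar Q\le2\mu\mathcal E^\pi+o(1).\tag{3}$$

Both lemmas are proved in Appendix A. We now bound all samplers that ignore the feedback.

**Theorem 1.** *If $N\ge4$ and $|\rho-1|\le(1-q)/6$, then*

$$\mathcal E_{\rm ob}\ge c\min\Big\{\sqrt N,\frac1{|\rho-1|}\Big\}.$$

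Theorem 1 weakens as $\rho$ moves above $1$. The next theorem shows that, for equidistant sampling, the order $\sqrt N$ persists at every fixed $\rho\ge1$.

**Theorem 2.** *If $\rho\ge1$ and $N\ge C\rho^2$, then*

$$\mathcal E_{\rm eq}\ge c\,\frac{\sqrt N}\rho\qquad\text{and}\qquad\mathcal E_{\rm per}\ge c\,\frac{N^{1/4}}{\sqrt\rho}.$$

The proofs are in Appendices B and C.

**Remark 1.** If the samples of a source are far apart, at most one of them can give a regular next delivery. The number of regular packets offered in a short window is then essentially fixed before the window starts, so it cannot match the number of on slots. A sampler can escape this argument only by placing some samples close together.

## IV. Order-Optimal Policies

Two simple policies give the first and last rows of the table. The proof is in Appendix D.

**Theorem 3.** *For all $N$ and $\rho$, we have $\mathcal E_{\rm fb}\le3/(2q)$ and $\mathcal E_{\rm eq}\le C\sqrt N$. If $\rho<1$, then also $\mathcal E_{\rm eq}\le C/(1-\rho)$.*

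We now construct an oblivious policy $\pi_{\rm MS}$, the multiscale policy. Fix $\rho>1$, so that $T=N/q$, and put $\epsilon=\min\{\rho-1,1\}/60$. In the construction and its analysis, asymptotic notation refers to $N\to\infty$ and may depend on $q$ and $\epsilon$. A quantity is *negligible* if it is $O(T^{-a})$ for every $a>0$.

*Time scales:* Let $\ell$, $w_0$ and $M$ be the smallest powers of two that are at least $T^{2/5}$, $T^{2/3}$ and $T^2$, respectively. Let $R=\lceil\log^2T\rceil$. The policy restarts in epochs of $M$ slots. Within an epoch, we identify slot $t$ with the interval $(t-1,t]$, and block $b$ is $(b\ell,(b+1)\ell]$ for $0\le b<M/\ell$. The channel fluctuation in the epoch is

$$Z(t)=\sum_{u=1}^t(\chi(u)-q),\qquad Z(t)=0\ \text{ for }t\le0.$$

*Groups:* Consider the triples $g=(w,r,z)$ in which $w\in\{w_0,2w_0,4w_0,\ldots,M/2\}$, $r\ge0$ is an integer with $2^r\le\log T$, and $z\in\{0,1\}$. For each triple, we form a *steering group* of size

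$$n_g=\lceil\epsilon\,\theta_w2^{-r}N\rceil,\qquad\theta_w=\min\{w/T,\,T/w\}^{1/2}.$$

There are $O(\log^2T)$ such groups. Since $\sum_w\theta_w<7$, they contain at most $28\epsilon N+O(\log^2T)$ sources. Another $\lceil\epsilon N\rceil$ sources form the *elastic group*. The remaining sources, at least $N/2$ of them, form the *rigid group*. After every epoch, the roles are shifted cyclically among the $N$ sources.

*Ticks:* A group $g$ of size $n_g$ has rate $\lambda_g=n_g/T$ and a counter $\lambda_gt+y_g(t)$, for real $t\in[0,M]$. For the rigid and elastic groups, $y_g=0$. For a steering group,

$$y_g(t)=2^r\sqrt w\sum_{\substack{0\le k<M/w\\k\equiv z\ (\mathrm{mod}\ 2)}}\sigma_{g,k}\,\Lambda(t/w-k),\tag{4}$$

where $\Lambda(x)=\max\{0,1-|x-1|\}$ and $\sigma_{g,k}\in\{-1,0,1\}$. The hats in (4) do not overlap. Since $\lambda_g\ge\epsilon q\theta_w2^{-r}$ and $\theta_w\sqrt w\ge T^{1/6}$, every choice of signs gives

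$$\frac{|y_g'|}{\lambda_g}\le\frac{4^r}{\epsilon q\,\theta_w\sqrt w}=o(1).\tag{5}$$

The $j$th *tick* of the group occurs when its counter reaches $j$, and it belongs to member $j\bmod n_g$. Consecutive ticks $\tau<\tau'$ of one source therefore satisfy

$$\tau'-\tau-T=-\frac{y_g(\tau')-y_g(\tau)}{\lambda_g},\qquad\tau'-\tau=(1+o(1))T.\tag{6}$$

*Samplers:* A steering group has three *tracks*, obtained by setting all its signs to $-1$, all to $0$, or all to $1$. The samplers act as follows.

- A rigid source takes one sample in each block that contains one of its ticks.
- An elastic source takes one sample in each such block, and one in the next block of the epoch.
- A steering source takes one sample in each block that contains one of its ticks on at least one track.

The samples of the first $R$ rigid ticks of a block are taken in its first slot. Every other sample is taken in an independent, uniformly random slot of its block.

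These rules do not involve the channel. For large $N$, they use at most $(1+57\epsilon+o(1))NM/T\le Nf_{\max}M$ samples per epoch. Because the roles rotate, each source meets its budget on every sample path.

*Signs:* The transmitter chooses the signs. Put $F_M=0$. For $w=M/2,M/4,\ldots,w_0$ and $0\le k<M/w$, let $m_{w,k}$ be an integer nearest to

$$\frac{Z(kw)-F_{2w}((k+1)w)}{\sqrt w},$$

and define

$$F_w(t)=F_{2w}(t)+\sqrt w\sum_km_{w,k}\Lambda(t/w-k),\qquad0\le t\le M.\tag{7}$$

For $g=(w,r,z)$, let $\sigma_{g,k}$ be the sign of $m_{w,k}$ times the binary digit of weight $2^r$ in $|m_{w,k}|$.

From now on, ticks refer to these signs. On each block, $y_g$ agrees with one of the three tracks. Hence, every tick has a sample of its source in the same block. Let $A(t)$ be the total number of ticks up to time $t$. The next lemma shows that $A(t)$ follows the number of on slots.

**Lemma 3.** *The ticks in a block are determined by the channel states before that block, and*

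$$\mathbb P(\sigma_{g,k}\ne0)\le C\,16^{-r}.\tag{8}$$

*There is an event $\mathcal G_0$, whose complement has negligible probability, on which every block has $q\ell+o(\ell)$ on slots and*

$$|A(t)-qt-Z(t)|=o(\ell)\quad\text{uniformly for integers }0\le t\le M.\tag{9}$$

*Service:* Every tick creates a *job*, which is *released* when its source samples in the block of the tick. Rigid and steering jobs are *mandatory*. An elastic job is at first *optional*. If it is not served in its block, it is withdrawn, and it is released again as a mandatory job when its source samples in the next block. In block $0$, the transmitter also releases $B=\lceil\epsilon q\ell/2\rceil$ mandatory dummy jobs, in independent uniform slots.

In each slot, the transmitter selects the oldest waiting mandatory job. If there is none, it selects the most recently released waiting optional job. It sends the latest sample of that job's source, and the job is served if the slot is on. For a dummy job, or when no job waits, it sends any stored packet. All remaining jobs are discarded at the end of the epoch.

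Let $L_b$ be the number of mandatory jobs waiting at the start of block $b$. Let $\eta_b$ be the number of mandatory releases in the block, excluding the $R$ prescribed for its first slot. Let $\eta_b'$ be $\eta_b$ plus the number of optional releases. These three numbers are known before the block starts. We call the block *balanced* if

$$L_b\le R,\qquad\eta_b\le(1-\epsilon/3)q\ell,\qquad\eta_b'\ge(1+\epsilon/3)q\ell.$$

The block *succeeds* if each of its on slots serves a job and $L_{b+1}\le R$.

At the end of slot $t$, let $x_t$ be the number of waiting mandatory jobs. Let $o_t$ be the number of waiting optional jobs that will be served later in the block. Define $W_b$ as the sum of $x_t+o_t$ over the slots of block $b$.

**Lemma 4.** *Let $N$ be large. Uniformly over all histories for which block $b$ is balanced, the block fails with negligible conditional probability, and the conditional mean of $W_b$ is at most $9\ell/\epsilon$.*

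**Remark 2.** The mandatory jobs underload the channel, so they wait little. All jobs together overload it, so no success is wasted. The optional backlog grows, but it is served from its fresh end, and the rest is replaced by new samples.

We call an epoch *good* if $\mathcal G_0$ holds and all its blocks are balanced and succeed.

**Lemma 5.** *An epoch is good except with negligible probability.*

Lemmas 3–5 are proved in Appendix E. They lead to the main result, which is proved in Appendix F.

**Theorem 4.** *Fix $q\in(0,1)$ and $\rho>1$. For all $N\ge N_0(q,\rho)$, the policy $\pi_{\rm MS}$ is oblivious and feasible, and*

$$\mathcal E^{\pi_{\rm MS}}\le C\Big(1+\frac1{\rho-1}\Big).$$

**Remark 3.** Theorems 1–4 give the table in Section I. In particular, for every fixed $\rho>1$, the best equidistant policy is worse than a feedback-free policy by $\Theta(\sqrt N)$ slots. At the same time, giving the feedback to the samplers saves only a bounded number of slots. By Theorem 1, the factor $1/(\rho-1)$ cannot be improved.

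## Appendix A: Proofs of Lemmas 1 and 2

The age $v(t)$ is the number of slots $s$ with $U(t)<s\le t$. A slot $s\in(s_{k-1},s_k]$, with $k\le K$, is counted for at most $s_k+D_k-s+1$ values of $t$. A slot $s\in(s_K,H]$ is counted for at most $H-s+1$ values. Both counts are exact for the sequence of useful deliveries. Therefore,

$$\sum_{t=1}^Hv(t)\le\sum_{k=1}^{K+1}\frac{X_k(X_k+1)}2+\sum_{k=1}^KX_kD_k.\tag{10}$$

Substituting $X_k^2=2TX_k-T^2+(X_k-T)^2$ and $\sum_kX_k=H$ proves Lemma 1.

Each useful delivery needs its own on slot and its own sample, so $\gamma\ge-o(1)$. A regular delivery has $X_k\ge T/2$, and the delays $D_k$ of the regular deliveries add up to $\sum_tQ_t$. Sum the equality case of (2) over the sources, take expectations and divide by $TH/2$. This gives

$$T\gamma+\frac{\kappa^2}T\iota+\bar Q\le2\mu\mathcal E^\pi+o(1).$$

Both $\mathcal E^\pi\ge0$ and (3) follow, since $w\le\kappa^2/T\le T$. ∎

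## Appendix B: Proof of Theorem 1

Let $S$ be binomial with parameters $w$ and $q$, and put $\beta=q(1-q)/3$. The variable $S-qw$ has second moment $wq(1-q)$ and fourth moment at most $2w^2q(1-q)$. Hölder's inequality, in the form $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$, gives

$$\mathbb E(S-qw)^+=\mathbb E(qw-S)^+=\tfrac12\mathbb E|S-qw|\ge\beta\sqrt w.\tag{11}$$

Take a feasible oblivious policy, $\kappa=T/2$ and an integer $1\le w\le T/4$. Window $t$ consists of slots $t,\ldots,t+w-1$. In this window, let $S_t$, $A_t$, $K_t$ and $I_t$ count the on slots, samples, useful deliveries and irregular deliveries, respectively. The variables $S_t$ and $A_t$ are independent. Let $\bar a\le\rho q+o(1)$ be the expected total number of samples per slot up to $H$.

Below, to *average* means to take expectations and average over $1\le t\le H-w+1$. Boundary effects are $o(1)$ as $H\to\infty$.

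*Case $\rho\ge1$.* A regular packet delivered in the window was either sampled in it or is counted in $Q_t$. Thus, $K_t\le A_t+Q_t+I_t$. Since also $K_t\le S_t$,

$$(S_t-A_t)^+\le(S_t-K_t)+Q_t+I_t.$$

The right side averages to at most $w\gamma+\bar Q+w\iota+o(1)$. The function $x\mapsto\mathbb E(S-x)^+$ is convex, nonincreasing and $1$-Lipschitz. By Jensen's inequality and (11), the left side averages to at least $\beta\sqrt w-q(\rho-1)w-o(1)$.

*Case $\rho<1$.* Let $K_t'$ and $I_t'$ count the useful and irregular deliveries whose packets were *sampled* in the window. Then $K_t'\le A_t$ and $K_t'\le S_t+Q_{t+w}+I_t'$, so

$$(A_t-S_t)^+\le(A_t-K_t')+Q_{t+w}+I_t'.$$

The right side averages to at most $w(\bar a-\mu+\gamma)+\bar Q+w\iota+o(1)$. By Jensen's inequality and (11), the left side averages to at least $\beta\sqrt w-(q-\bar a)w-o(1)$. The terms in $\bar a$ cancel, and $q-\mu=q(1-\rho)$.

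In both cases, Lemma 2 yields

$$2q\,\mathcal E^\pi\ge\beta\sqrt w-q|\rho-1|w.$$

Choose $w=\lfloor\min\{T/4,\ \beta^2/(2q|\rho-1|)^2\}\rfloor$. The hypotheses give $w\ge1$, and the right side is at least $\beta\sqrt w/2$. Since $T\ge N$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Take a feasible periodic policy, $0<\kappa\le T/2$ and an integer $1\le w\le\kappa^2/T$. We keep the window notation of Appendix B. Call source $i$ *dense* if $p_i<2\kappa$, and let $n_{\rm d}$ be the expected number of dense sources.

A source that is not dense has at most one sampling slot $\hat s$ with $|\hat s-U_i(t)-T|<\kappa$. Let $P_t$ be the number of such sources for which $\hat s$ exists and lies in window $t$.

The variable $P_t$ depends only on the policy's randomness and the channel before slot $t$, so it is independent of $S_t$. For any constant $x$, we have $|qw-x|\le\mathbb E|S-x|$, and hence $\mathbb E|S-qw|\le2\mathbb E|S-x|$. By (11),

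$$\mathbb E|S_t-P_t|\ge\beta\sqrt w.\tag{12}$$

We now show that $K_t$ is close to $P_t$. Call a useful delivery in the window *exceptional* if it is irregular or its packet was sampled before slot $t$. There are at most $I_t+Q_t$ of these. Let $G_t$ count the regular deliveries of dense sources in the window.

Any other useful delivery in the window is regular, comes from a source that is not dense, and has its sampling slot $s$ in the window. The preceding useful packet of that source has sampling slot $s'<s-T+\kappa<t$, because $w\le T/4$. If $s'=U_i(t)$, then $s=\hat s$ and the source is counted in $P_t$. Otherwise, the preceding packet was delivered in the window and is exceptional. Each exceptional delivery has at most one successor, so

$$K_t\le P_t+2Q_t+2I_t+G_t.\tag{13}$$

Conversely, take a source counted in $P_t$, and consider its first useful delivery in slots $t,\ldots,H$. If this delivery is regular, it carries the sample $\hat s$, so it is counted in $K_t$ or in $Q_{t+w}$. Let $J_t$ count the sources in $P_t$ for which it is irregular or does not exist. Then

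$$P_t\le K_t+Q_{t+w}+J_t.\tag{14}$$

At most $I+N$ pairs of a source and a value of $U_i$ contribute to the $J_t$. Each pair fixes $\hat s$, which lies in at most $w$ windows. Hence, $\sum_tJ_t\le w(I+N)$. Also, a source has at most $2H/T$ regular deliveries, so $G_t$ averages to at most $2wn_{\rm d}/T+o(1)$.

Average the inequality $|S_t-P_t|\le(S_t-K_t)+|K_t-P_t|$, and use (12)–(14). We obtain

$$\beta\sqrt w\le w\gamma+3\bar Q+3w\iota+\frac{2wn_{\rm d}}T+o(1).$$

By Lemma 2,

$$6q\,\mathcal E^\pi\ge\beta\sqrt w-\frac{2wn_{\rm d}}T.\tag{15}$$

For an equidistant policy, $p_i\ge\lfloor T/\rho\rfloor\ge T/(2\rho)$. With $\kappa=T/(4\rho)$, no source is dense. Taking $w=\lfloor T/(16\rho^2)\rfloor$ in (15) proves the first bound.

For a periodic policy, (1) and Fatou's lemma give $\mathbb E[1/p_i]\le f_{\max}$. By Markov's inequality, $n_{\rm d}\le2\kappa\rho q$. Take

$$w=\Big\lfloor\frac{\beta\sqrt T}{8\rho q}\Big\rfloor,\qquad\kappa=\sqrt{wT}.$$

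Then $1\le w\le T/4$ when $N\ge C\rho^2$, and the last term of (15) is at most $\beta\sqrt w/2$. This proves the second bound. ∎

## Appendix D: Proof of Theorem 3

*With feedback.* The sources take turns in a fixed order. A source samples at the start of its turn, and its packet is sent until it is delivered. The turn ends with an independent pause of mean $1/\mu-1/q$, supported on at most two adjacent integers.

The intervals $X_k$ of a source are i.i.d. after the first. They have mean $T$, so the policy is feasible. Their variance is at most $N((1-q)/q^2+1/4)$. The delay $D_k$ has mean $(1-q)/q$ and is independent of $X_k$. By (10), the renewal reward theorem and $N/T\le q$,

$$\mathcal E^\pi\le\frac{\operatorname{Var}X_k}{2T}+\frac{1-q}q\le\frac{3(1-q)}{2q}+\frac q8\le\frac3{2q}.$$

*Equidistant.* Let $p=\lceil\max\{T,N/q+\sqrt N\}\rceil$. The $n$th sample is taken in slot $\lceil np/N\rceil$ by source $n\bmod N$. Thus, every source has period $p\ge1/f_{\max}$. Serve the samples in this order, sending a newer sample of the same source if one has arrived.

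The service times $\xi_n$ are i.i.d. geometric with mean $1/q$. By Lindley's recursion, the delay of the $n$th sample is at most

$$\xi_n+\max_{1\le m\le n}\sum_{j=m}^{n-1}(\xi_j-p/N).$$

Kingman's bound [14] states that a random walk started at zero, with i.i.d. steps of mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$. Together with (10), it gives

$$\mathcal E^\pi\le\frac{p-T}2+\frac1q+\frac N{2q^2(p-N/q)}\le C\sqrt N.$$

Now let $\rho<1$. If $1/(1-\rho)>\sqrt N$, the remaining claim is already proved. Otherwise, $T-N/q\ge N(1-\rho)\ge\sqrt N$. Then $p=\lceil T\rceil$, and the middle expression is at most $C/(1-\rho)$. ∎

## Appendix E: Proofs of Lemmas 3–5

*Proof of Lemma 3.* Downward induction on $w$ in (7) gives the following three facts.

1. $F_w$ is linear between consecutive multiples of $w$.
2. $|F_w(kw)-Z((k-1)w)|\le\sqrt w/2$ for $0\le k\le M/w$.
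3. For $w<M$, the coefficient $m_{w,k}$ and the restriction of $F_w$ to $[0,(k+1)w]$ are determined by the first $kw$ slots.

For the third fact, put $k'=\lfloor k/2\rfloor$. Since $(k+1)w\le2(k'+1)w$, the required part of $F_{2w}$ is known after $2k'w\le kw$ slots. As $\ell$ divides every $w$, the ticks of a block are known before it starts.

By the first two facts, $F_{2w}((k+1)w)$ is within $\sqrt{2w}/2$ of a convex combination of $Z((2k'-2)w)$ and $Z(2k'w)$. Both times lie in $[(k-3)w,kw]$. Hoeffding's inequality now gives

$$\mathbb P(|m_{w,k}|\ge x+2)\le4e^{-2x^2/3},\qquad x\ge0.$$

Since $\sigma_{g,k}\ne0$ implies $|m_{w,k}|\ge2^r$, this proves (8).

Let $\mathcal G_0$ be the event that all $|m_{w,k}|\le\log T$, and that $|Z(t)-Z(u)|\le\sqrt{w_0}\log T$ whenever $|t-u|\le2w_0$. By Hoeffding's inequality and a union bound, its complement has negligible probability.

On $\mathcal G_0$, every nonzero binary digit has a steering group, so $\sum_gy_g=F_{w_0}$. The first two facts give $|F_{w_0}(t)-Z(t)|=O(T^{1/3}\log T)$. The rates of all groups add up to $q$, so

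$$A(t)=\sum_g\lfloor\lambda_gt+y_g(t)\rfloor=qt+F_{w_0}(t)+O(\log^2T).$$

Since $T^{1/3}\log T=o(\ell)$, we obtain (9). The same bound on the increments of $Z$ gives the number of on slots per block. ∎

*Proof of Lemma 4.* Condition on the history, and number the slots of the block $1,\ldots,\ell$. The $\eta_b'$ releases belong to distinct sources or to dummy jobs. Their slots are therefore i.i.d. uniform and independent of the channel.

Put $\vartheta=\epsilon/4$. Except with negligible probability, a Poisson variable of mean $e^{-\vartheta}q\ell$ is at least $\eta_b$, and one of mean $e^\vartheta q\ell$ is at most $\eta_b'$. Extend the list of mandatory release slots, and the list of all release slots, by further independent uniform slots. Then cut each list at the corresponding Poisson length.

This produces i.i.d. Poisson sequences $(\alpha_t)$ and $(\alpha_t')$, with means $e^{-\vartheta}q$ and $e^\vartheta q$, each independent of the channel. Except with negligible probability, slot $t$ has at most $\alpha_t$ mandatory releases and at least $\alpha_t'$ releases in total, for every $t$. Here, we exclude the $R$ prescribed releases. Since $W_b$ is always polynomially bounded in $T$, we may ignore events of negligible probability.

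Using $1+x\le e^x$, we find

$$\mathbb Ee^{\vartheta(\alpha_t-\chi(t))}\le\exp\big(e^{-\vartheta}q(e^\vartheta-1)+q(e^{-\vartheta}-1)\big)=1.$$

In the same way, $\mathbb Ee^{\vartheta(\chi(t)-\alpha_t')}\le1$. Define

$$V_t=\max_{0\le u\le t}\sum_{j=u+1}^t(\alpha_j-\chi(j)),\qquad V_t'=\max_{t\le u\le\ell}\sum_{j=t+1}^u(\chi(j)-\alpha_j').$$

By the maximal inequality for nonnegative supermartingales, each of these exceeds $x$ with probability at most $e^{-\vartheta x}$. Each therefore has mean at most $4/\epsilon$.

Mandatory jobs have priority, and $L_b\le R$. By Lindley's recursion,

$$x_t\le\max\Big\{V_t,\ 2R+\sum_{j=1}^t(\alpha_j-\chi(j))\Big\}\le V_t+2R.$$

The sum has a fixed negative drift, and $R=o(\sqrt\ell)$. By a Chernoff bound, the second entry of the maximum is negative for all $t\ge\sqrt\ell$, except with negligible probability. Thus, $x_t\le V_t$ for these $t$.

Suppose that $o_t>0$, and let $u$ be the slot in which the last of these $o_t$ jobs is served. By the service rule, every job released in slots $t+1,\ldots,u$ has been served by then. The on slots in this interval serve all those jobs and $o_t$ more. Hence, $o_t\le V_t'$. Summing over $t$,

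$$\mathbb EW_b\le8\ell/\epsilon+2R\sqrt\ell+o(1)\le9\ell/\epsilon.$$

Finally, if an on slot serves no job, then all jobs released so far in the block have been served. These include the $R$ prescribed jobs, so $V_0'>R$. If $L_{b+1}=x_\ell>R$, then $V_\ell>R$. Each of these two events has probability at most $e^{-\vartheta R}$, which is negligible. ∎

*Proof of Lemma 5.* Let $Y_b$ be the number of jobs withdrawn at the end of block $b-1$, and put $Y_0=B$. Suppose that $\mathcal G_0$ holds and that all blocks before $b$ succeed. Then $L_b\le R$, and every earlier on slot has served a job. By (9),

$$L_b+Y_b=B+A(b\ell)-qb\ell-Z(b\ell)=\tfrac12\epsilon q\ell+o(\ell).$$

By (5), block $b$ contains $q\ell+o(\ell)$ ticks, of which $\epsilon q\ell+o(\ell)$ are elastic. Therefore,

$$\eta_b=(1-\epsilon/2)q\ell+o(\ell),\qquad\eta_b'=(1+\epsilon/2)q\ell+o(\ell),$$

and block $b$ is balanced for large $N$.

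By induction, an epoch can be bad only if $\mathcal G_0$ fails or some balanced block fails. Lemmas 3 and 4 and a union bound over the blocks complete the proof. ∎

## Appendix F: Proof of Theorem 4

We have already shown that $\pi_{\rm MS}$ is oblivious and feasible. It remains to bound the expected excess in an epoch, divided by $NM$.

In a good epoch, at most $R$ mandatory jobs are left at the end of a block, and every block has more than $R$ on slots. Hence, every job whose tick is at most $M-2\ell$ is served within the epoch, no later than $3\ell$ after its tick.

For each source, we apply Lemma 1 to these jobs with $H=M$. We take $s_k$ to be the last release slot of a job and $s_k+D_k$ its service slot. Each $s_k$ is within $2\ell$ of its tick. By (5) and (6), all $X_k\le2T$, including the first and the last.

*Restarts.* Lemma 1 assumes an initial age of $1$. If source $i$ starts a good epoch with age $\bar v_i$, we must add at most $2T\bar v_i$, since its first job is served by slot $2T$.

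The next epoch starts with age at most $3T$ if the present one is good, and at most $\bar v_i+M$ otherwise. Whether an epoch is good is independent of its past. By Lemma 5 and induction, $\mathbb E\bar v_i\le4T$ in every epoch.

Restarts therefore contribute at most $8T^2/M\le8$. Bad epochs contribute a negligible amount. The two end terms $(X_k-T)^2/2$ contribute at most $T^2/M\le1$.

*Missing deliveries.* By (9), the number of jobs used is $A(M-2\ell)=qM+Z(M-2\ell)+O(\ell)$. We have $\mathbb E|Z(M-2\ell)|\le\sqrt M$. The first term of (2) thus contributes at most

$$\frac{T^2(\sqrt M+O(\ell))}{2NM}\le\frac1{2q}+o(1).$$

*Waiting.* The delays $D_k$ of all sources add up to at most $\sum_bW_b$. By Lemma 4, the last term of (2) contributes at most

$$\frac{2T\cdot9M/\epsilon}{NM}=\frac{18}{q\epsilon}.$$

*Uneven spacing.* Put $d_g=y_g/\lambda_g$. For consecutive ticks $\tau<\tau'$ of one source, (6) gives

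$$(X_k-T)^2\le32\ell^2+2\big(d_g(\tau')-d_g(\tau)\big)^2.$$

The terms in $\ell^2$ contribute $O(\ell^2/N)=o(1)$.

For a steering group $g=(w,r,z)$, let $\Sigma_g$ be the sum of $(d_g(\tau')-d_g(\tau))^2$ over all such pairs of its members. The function $d_g$ consists of $\nu_g$ disjoint signed hats of width $2w$ and height $h=2^r\sqrt w/\lambda_g$. By (8), $\mathbb E\nu_g\le C16^{-r}M/w$.

If $w\le T$, then $\lambda_gw\ge\epsilon q\sqrt T/\log T$, so each hat covers at most $3\lambda_gw$ ticks. Each tick belongs to at most two pairs. Hence,

$$\Sigma_g\le4\sum_\tau d_g(\tau)^2\le12\lambda_gh^2\nu_gw.$$

If $w>T$, we apply the Cauchy–Schwarz inequality on each interval $[\tau,\tau']$, whose length is at most $2T$. Summing over the $\lambda_gT$ members gives

$$\Sigma_g\le\lambda_gT\cdot2T\int_0^M(d_g')^2\le4\lambda_gh^2\nu_gT^2/w.$$

In both cases, $\Sigma_g\le12\lambda_gh^2\nu_gT\theta_w^2$. Since $\lambda_gh^2=4^rw/\lambda_g\le8^rw/(\epsilon q\theta_w)$,

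$$\mathbb E\Sigma_g\le C\,2^{-r}\theta_w\,\frac{MT}\epsilon.$$

The sum of $2^{-r}\theta_w$ over all steering groups is less than $28$. Uneven spacing therefore contributes at most $C/\epsilon+o(1)$.

Adding the four contributions bounds the normalized expected excess by $C/\epsilon$ in every epoch, for large $N$. Since $1/\epsilon\le60(1+1/(\rho-1))$, the theorem follows. ∎

## References

[1] S. Banerjee and S. Ulukus. Equidistant-sample or wait-and-sample to minimize age under sampling constraint? arXiv:2502.18404, 2025.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus. Age of information: An introduction and survey. *IEEE Journal on Selected Areas in Communications*, 39(5):1183–1210, 2021.

[3] S. Banerjee and S. Ulukus. Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback. arXiv:2611.21547, 2026.

[4] S. Banerjee and S. Ulukus. Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback. arXiv:2611.36546, 2026.

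[5] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Transactions on Networking*, 26(6):2637–2650, 2018.

[6] I. Kadota and E. Modiano. Minimizing the age of information in wireless networks with stochastic arrivals. arXiv:1905.07020, 2019.

[7] A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff. Optimal sampling and scheduling for timely status updates in multi-source networks. arXiv:2001.09863, 2020.

[8] R. Talak, S. Karaman, and E. Modiano. Optimizing information freshness in wireless networks under general interference constraints. arXiv:1803.06467, 2018.

[9] S. Liyanaarachchi, S. Ulukus, and N. Akar. Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors. arXiv:2406.15541, 2024.

[10] Y. Zhu, Y.-H. Lo, Y. Lin, and Y. Zhang. Age of information for constrained scheduling with imperfect feedback. arXiv:2512.02332, 2025.

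[11] Z. Ciesielski. Hölder conditions for realizations of Gaussian processes. *Transactions of the American Mathematical Society*, 99:403–413, 1961.

[12] A. M. Bedewy, Y. Sun, and N. B. Shroff. The age of information in multihop networks. arXiv:1712.10061, 2017.

[13] J. N. Tsitsiklis and K. Xu. On the power of (even a little) resource pooling. *Stochastic Systems*, 2(1):1–66, 2012.

[14] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.
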